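\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{On the computational threshold for global reconstruction in well-posed inverse coefficient problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse Robin transmission problem and the Calder\'on problem with finitely many shunt electrodes, for a coefficient that is constant on each of $n$ cells and lies between known bounds. The known criteria for uniqueness and for convex reformulation ask for potentials whose energy on one cell exceeds $C$ times their energy on all other cells, with $C=1$ and $C=n-1$, respectively. We show that, given a forward solver and assuming $\mathrm{NP}\neq\mathrm{RP}$, the value $C=1$ is the exact threshold for polynomial-time reconstruction from noisy data among uniformly Lipschitz stable problems.

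For $C>1$, a bisection method with $n$ forward evaluations per step converges globally, down to the noise level, at a rate that depends only on $C$. The finite uniqueness test of Brojatsch and Harrach already yields $C=12/11$. For every $C<1$ and every positive noise level, we construct thin three-dimensional plates with comb-shaped electrodes on which the inverse problem is uniquely solvable, with a relative Lipschitz constant independent of $n$, $C$ and the noise level. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves on the trivial error bound on all these plates. A polynomial-time method with unlimited precomputation would give polynomial-size circuits for factoring products of two primes.
\end{abstract}

\section{Introduction}

This work concerns the cost of recovering a corrosion coefficient on a known interior boundary, or a conductivity, from the currents and voltages on finitely many electrodes. Suppose that the electrodes determine the $n$ unknown values uniquely and stably. We ask whether these values can then be found, without an initial guess, in a time that is polynomial in $n$.

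The answer depends on how well the electrodes localize potentials, and we determine the threshold. As far as we know, this gives the first complexity lower bound for an elliptic inverse coefficient problem that is globally injective and uniformly well-conditioned. The lower bound is thus caused by nonlinearity alone, and not by ill-posedness.

Least-squares data fitting is non-convex, and in general only local convergence is known for it; see \cite{APP} for a discussion. For the Robin problem, globally convergent Newton and semidefinite methods were obtained in \cite{H21,H22} from monotonicity, convexity and localized potentials \cite{Geb}. Brojatsch and Harrach \cite{BH} carried the semidefinite approach over to the shunt electrode model and gave two finite tests. Each test guarantees that, for every cell, some current puts more than $C$ times as much energy on that cell as on all other cells together. The first test gives $C=1$ and implies uniqueness and Lipschitz stability. The second gives $C=n-1$ and implies that the problem is equivalent to a convex program. Only the second test comes with a reconstruction method.

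We prove that the first test is already sufficient for global reconstruction, with a linear rate that does not depend on the resolution, the geometry or the a priori bounds. We also prove that its constant cannot be lowered. For every $C<1$, reconstruction from noisy data is as hard as finding the solution of a uniquely satisfiable Boolean formula, even if uniqueness and a dimension-free Lipschitz estimate are assumed in addition.

Both results also hold for the Calder\'on problem. There, a convex reformulation with non-explicit weights exists for sufficiently many measurements \cite{H23}, and finite tests for separated inclusions and the complete electrode model were recently given in \cite{ZZH}. Under uniqueness and stability alone, global convergence has been achieved by searching a lattice of initial values \cite{AS}, by combining a local solver with global search steps \cite{H26}, and by concave minimization \cite{BHW}. These methods do not come with a cost bound that is polynomial in $n$. For noisy data, our lower bound shows that no such bound can follow from uniqueness and Lipschitz stability, unless $\mathrm{NP}=\mathrm{RP}$.

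The closest lower bounds known to us concern Markov chain methods in certain nonlinear regression models \cite{BMNW}, and phase retrieval from measurements that are only almost injective \cite{FMNW}. The main difficulty in our setting is that the measurements must separate \emph{all} pairs of coefficients, stably, while the whole measurement matrix at the solution must be predictable without knowing the solution. We achieve this with the lifting of Sherali and Adams \cite{SA} and a thin-plate limit. The link between unique solutions and hardness comes from \cite{VV,GS}. Our algorithm uses monotonicity tests, which go back to \cite{TR,HU} and were used to recover conductivity values one at a time in \cite{Garde}.

\section{Main results}\label{sec:main}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. The electrodes $\E_1,\ldots,\E_m\subset\partial\Omega$ have positive measure and pairwise disjoint closures. We write $H^1_\square(\Omega)$ for the space of $H^1$-functions that are constant on each electrode. For $\gamma\in\R^n_+=(0,\infty)^n$ we consider two models.

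In the \emph{Robin problem}, $\Omega_1\Subset\Omega$ is open with Lipschitz boundary $\Gamma$ and connected complement $\Omega_2=\Omega\setminus\overline{\Omega_1}$. The conductivity $\sigma$ equals a known constant $\sigma_i>0$ on $\Omega_i$, the cells $\Gamma_1,\ldots,\Gamma_n$ partition $\Gamma$, and
\[
\B_\gamma(u,v)=\int_\Omega\sigma\nabla u\cdot\nabla v\dd x+\sum_{j=1}^n\gamma_j\int_{\Gamma_j}uv\dd s .
\]
In the \emph{Calder\'on problem}, the cells $P_1,\ldots,P_n$ partition $\Omega$. One further electrode $\E_0$ is grounded, so that the functions in $H^1_\square(\Omega)$ vanish on it, and
\[
\B_\gamma(u,v)=\sum_{j=1}^n\gamma_j\int_{P_j}\nabla u\cdot\nabla v\dd x .
\]
In both cases $\B_\gamma=\B_0+\sum_j\gamma_j\B_j$ is coercive, and the forms $\B_0,\ldots,\B_n$ are symmetric and positive semidefinite. For currents $I\in\R^m$, the potential $u_\gamma^{(I)}\in H^1_\square(\Omega)$ solves
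\[
\B_\gamma(u_\gamma^{(I)},v)=\sum_{k=1}^m I_k\,v|_{\E_k}\qquad\text{for all }v\in H^1_\square(\Omega).
\]
The measurement operator is given by $\F(\gamma)I=(u_\gamma^{(I)}|_{\E_k})_{k=1}^m$. The matrix $\F(\gamma)$ is symmetric and positive definite, and Dirichlet's principle reads
\begin{equation}\label{dirichlet}
U^T\F(\gamma)^{-1}U=\min\{\B_\gamma(u,u):\ u\in H^1_\square(\Omega),\ u|_{\E_k}=U_k\text{ for }k=1,\ldots,m\}.
\end{equation}
Given bounds $0<a<b$, the inverse problem is to
\begin{equation}\label{ip}
\textit{reconstruct }\hat\gamma\in[a,b]^n\textit{ from }\delta\textit{ and a symmetric }Y^\delta\textit{ with }\|Y^\delta-\F(\hat\gamma)\|_2\le\delta .
\end{equation}
A \emph{$\delta$-solver} is a procedure that returns, for $\gamma\in[a,b]^n$, a symmetric matrix $\tilde\F(\gamma)$ with $\|\tilde\F(\gamma)-\F(\gamma)\|_2\le\delta$.

Vectors are compared componentwise and $\preceq$ is the Loewner order. We write $e_j$ for the $j$-th unit vector, $\one=(1,\ldots,1)$ and $e_j'=\one-e_j$. The \emph{localization condition} with constant $C>0$ and margin $\lambda>0$ is
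\begin{equation}\label{loc}
\lambda_{\max}\bigl(\F'(\gamma)(Ce_j'-e_j)\bigr)\ge\lambda\qquad\text{for all }\gamma\in[a,b]^n,\ j=1,\ldots,n.
\end{equation}
By Lemma \ref{basic} below, it says that the potential $u$ of some unit current satisfies
\[
\B_j(u,u)\ge C\sum_{i\ne j}\B_i(u,u)+\lambda ,
\]
where, as in all such sums, $i$ ranges over the cells. The case $C=1$ implies uniqueness \cite{BH}. The case $C=n-1$ implies \cite{H22} that $\hat\gamma$ is the unique solution of the convex problem
\begin{equation}\label{sdp}
\texttt{minimize}\ \sum_{j=1}^n\gamma_j\quad\text{subject to}\quad\gamma\in[a,b]^n,\ \F(\gamma)\preceq\F(\hat\gamma).
\end{equation}
Our first result holds for both models and for every geometry.

\begin{thm}\label{thm:alg}
Let $\delta\geq0$, let $Y^\delta$ be as in \eqref{ip}, and let $\tilde\F$ be a $\delta$-solver. For $C>1$ set $q=\frac12(1+\frac1C)$, $r_k=q^k(b-a)$, $\gamma^{(0)}=b\one$ and, for $j=1,\ldots,n$,
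\begin{equation}\label{iter}
\gamma_j^{(k+1)}=
\begin{cases}
\gamma_j^{(k)}-(1-q)r_k&\text{if }\tilde\F(\gamma^{(k)}-qr_ke_j)\preceq Y^\delta+2\delta\,\Id,\\
\gamma_j^{(k)}&\text{otherwise.}
\end{cases}
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{loc} holds, then for all $k\ge0$
\[
\|\gamma^{(k)}-\hat\gamma\|_\infty\le\max\Bigl\{q^k(b-a),\ \frac{4C\delta}{\lambda}\Bigr\}.
\]
\item[(b)] Assume the uniqueness criterion of \cite[Theorem 1]{BH}, that is,
\begin{equation}\label{crit}
\lambda_1:=\min_{j=1,\ldots,n}\ \min_{l=2,\ldots,K}\lambda_{\max}\bigl(\F'(z_{j,l})d_j\bigr)>0,
\end{equation}
where
\[
z_{j,l}=\frac a2e_j'+\Bigl(a+\frac{la}4\Bigr)e_j,\qquad d_j=\frac{2b-a}{a}e_j'-\frac12e_j,\qquad K=\max\Bigl\{\Bigl\lceil\frac{4b}a\Bigr\rceil-3,\,2\Bigr\}.
\]
Then \eqref{loc} holds with $C=\frac{12}{11}$ and $\lambda=\frac{12}{11}\lambda_1$. With this $C$,
\[
\|\gamma^{(k)}-\hat\gamma\|_\infty\le\max\Bigl\{\Bigl(\frac{23}{24}\Bigr)^k(b-a),\ \frac{4\delta}{\lambda_1}\Bigr\}.
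\]
\end{itemize}
\end{thm}

In comparison, \cite[Theorem 2]{BH} requires the stronger criterion that belongs to $C=n-1$, and its error bound contains the factor $n-1$.

For the lower bound we measure all quantities relative to the size of the signal,
\[
M:=\max_{\gamma\in[a,b]^n}\|\F(\gamma)\|_2 .
\]
We call the problem \emph{$\kappa$-stable} if
\begin{equation}\label{stab}
\|\gamma-\gamma'\|_\infty\le\kappa\,\frac{\|\F(\gamma)-\F(\gamma')\|_2}{M}\qquad\text{for all }\gamma,\gamma'\in[a,b]^n .
\end{equation}
If $\delta\le\varepsilon M$, the data then determine $\hat\gamma$ up to an error of $2\kappa\varepsilon$. Without any data, the guess $\frac{a+b}2\one$ has an error of at most $\frac{b-a}2$.

In a \emph{plate configuration}, $\Omega$ and, for the Robin problem, $\Omega_1$ are axis-parallel boxes in $\R^3$. The cells are cut out by $n$ parallel slabs of equal width, and the electrodes are connected polygons on the top face. All coordinates are rational. A \emph{reconstruction algorithm} receives these coordinates and rational $\delta$ and $Y^\delta$. It may call a $\delta$-solver with rational values at no cost, and it has to work with every such solver. Running time is measured in terms of the bit length of the input and of the solver's answers. Recall that $\mathrm{NP}=\mathrm{RP}$ would mean that every problem in NP can be solved in randomized polynomial time \cite{AB}.

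\begin{thm}\label{thm:hard}
Fix one of the two models, rational bounds $0<a<b$ and, for the Robin problem, rational $\sigma_1,\sigma_2>0$. There is a constant $\kappa_0$, depending only on these data, such that the following holds for all $0<C<1$ and $\varepsilon>0$. Consider the plate configurations with $m\le3n$ that are $\kappa_0$-stable and satisfy \eqref{loc} with constant $C$ and margin $(1-C)M/\kappa_0$. Consider the task of computing, from data \eqref{ip} with $\delta\le\varepsilon M$, a vector $\gamma$ with
\begin{equation}\label{task}
\|\gamma-\hat\gamma\|_\infty<\frac{b-a}{2}.
\end{equation}
\begin{itemize}
\item[(a)] If a randomized polynomial-time reconstruction algorithm solves the task on all these configurations with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] There is a sequence of such configurations, each computable in time polynomial in its index, with the following property. Suppose that a deterministic polynomial-time reconstruction algorithm solves the task on this sequence when it is also given a string of polynomial length, which may depend on the configuration in an arbitrary way. Then products of two primes can be factored by Boolean circuits of polynomial size.
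\end{itemize}
Both assertions remain true for $\varepsilon=2^{-n^k}$ with any fixed $k\in\mathbb N$.
\end{thm}

The string in (b) may contain the weights of a convex reformulation or a trained neural network, however expensive they were to find. So, if factoring is hard for circuits, these problems have no convex reformulation of polynomial size that tolerates the noise and can be solved in polynomial time. Together, the two theorems locate the threshold.

\begin{corollary}\label{cor}
Fix the data of Theorem \ref{thm:hard}, $C>0$, a rational $\kappa>0$ and $0<\varepsilon\le\frac12$. Consider the $\kappa$-stable configurations that satisfy \eqref{loc} with constant $C$ and margin $M/\kappa$, and data with $\delta\le\varepsilon M$.
\begin{itemize}
\item[(a)] If $C\ge1$, then $O(n\log\frac1\varepsilon)$ solver calls and semidefiniteness tests recover $\hat\gamma$ up to the error $(8\kappa+4a)\varepsilon$. The implied constant depends only on $a,b,\kappa$.
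\item[(b)] If $C<1$ and $\kappa\ge\kappa_0/(1-C)$, then no polynomial-time reconstruction algorithm achieves \eqref{task} on all plate configurations in this class, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{corollary}

We use the following known properties of $\F$; compare \cite[Lemma 1]{BH} and \cite[Lemma 7]{H26}.

\begin{lemma}\label{basic}
The map $\F$ is smooth, non-increasing and convex in the Loewner order, and
\[
I^T(\F'(\gamma)d)I=-\sum_{j=1}^nd_j\B_j(u_\gamma^{(I)},u_\gamma^{(I)}).
\]
With $\tau=\max_j|d_j|/\gamma_j$ we have $\|\F'(\gamma)d\|_2\le\tau\|\F(\gamma)\|_2$ and $\|\F''(\gamma)(d,d)\|_2\le2\tau^2\|\F(\gamma)\|_2$.
\end{lemma}

\begin{proof}
Equip $H^1_\square(\Omega)$ with the inner product $\B_\gamma$. The form $\sum_jd_j\B_j$ is represented by a self-adjoint operator $T$ with $\|T\|\le\tau$. With $VI=u^{(I)}_\gamma$ we have $\F(\gamma+td)=V^*(\Id+tT)^{-1}V$. Hence $\F(\gamma)=V^*V$, $\F'(\gamma)d=-V^*TV$ and $\F''(\gamma)(d,d)=2V^*T^2V\succeq0$, and the assertions follow.
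\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (b) follows from Theorem \ref{thm:hard}. In (a), monotonicity gives \eqref{loc} with constant $1$ and margin $M/\kappa$. Since $\|\F'(\gamma)e_j'\|_2\le M/a$, it also holds with constant $1+a/(2\kappa)$ and margin $M/(2\kappa)$. Now apply Theorem \ref{thm:alg}(a).
\end{proof}

\subsection{Global reconstruction by bisection}

\begin{proof}[Proof of Theorem \ref{thm:alg}(a)]
Let $Q_k=\{\gamma:\gamma^{(k)}-r_k\one\le\gamma\le\gamma^{(k)}\}$. In each coordinate, \eqref{iter} keeps either the lower or the upper end of the current interval and shortens the interval by the factor $q$. Hence $[a,b]^n=Q_0\supset Q_1\supset\cdots$. We claim that
\begin{equation}\label{claim}
\hat\gamma\in Q_k\ \text{ and }\ r_k>4C\delta/\lambda\qquad\text{imply}\qquad\hat\gamma\in Q_{k+1}.
\end{equation}
Fix $j$ and let $z=\gamma^{(k)}-qr_ke_j\in Q_k$.

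If $\hat\gamma_j\le z_j$, then $\hat\gamma\le z$ and $\F(z)\preceq\F(\hat\gamma)$, so the test in \eqref{iter} is passed. A failed test therefore gives $z_j<\hat\gamma_j\le\gamma_j^{(k)}$, as required.

If the test is passed, then $\F(z)-\F(\hat\gamma)\preceq4\delta\,\Id$. Suppose that $\hat\gamma_j>\gamma_j^{(k+1)}=z_j+r_k/C$. Then $z-\hat\gamma\le\frac{r_k}C(Ce_j'-e_j)$, and convexity and monotonicity give
\[
\F(z)-\F(\hat\gamma)\succeq\F'(\hat\gamma)(z-\hat\gamma)\succeq\frac{r_k}{C}\F'(\hat\gamma)(Ce_j'-e_j).
\]
Thus $r_k\lambda/C\le4\delta$, a contradiction. This proves \eqref{claim}.

Let $k'$ be the smaller of $k$ and the first index $i$ with $r_i\le4C\delta/\lambda$, or $k'=k$ if there is no such index. Then $Q_{k'}$ contains both $\hat\gamma$ and $\gamma^{(k)}$, so their distance is at most $r_{k'}$.
\end{proof}

\subsection{The finite uniqueness test gives a constant larger than one}

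The convexity argument of \cite{BH} leads from \eqref{crit} to $C=1$. We gain a fixed amount by also comparing the potentials at $\gamma$ and at the test point.

\begin{proof}[Proof of Theorem \ref{thm:alg}(b)]
Fix $\gamma\in[a,b]^n$ and $j$. Let $l\ge2$ be minimal with $\tau:=a+la/4-\gamma_j\ge a/4$. Then $l\le K$ and $\tau\le a/2$. Put $z=z_{j,l}$, choose a unit vector $I$ with $I^T(\F'(z)d_j)I\ge\lambda_1$, and set $u=u_z^{(I)}$, $w=u_\gamma^{(I)}$ and
\[
\alpha=\B_j(u,u),\quad\beta=\sum_{i\ne j}\B_i(u,u),\qquad\alpha'=\B_j(w,w),\quad\beta'=\sum_{i\ne j}\B_i(w,w).
\]
The choice of $I$ means that
\begin{equation}\label{ab}
(2b-a)\beta\le\frac a2\alpha-a\lambda_1 .
\end{equation}

We first show that $\alpha'\le6\alpha$. Consider the seminorm given by $|v|^2=\sum_{i=1}^n\gamma_i\B_i(v,v)$. Since $|z_i-\gamma_i|\le\gamma_i$ for all $i$,
\[
|w-u|^2\le\B_\gamma(w-u,w-u)=\sum_{i=1}^n(z_i-\gamma_i)\B_i(u,w-u)\le|u|\,|w-u|.
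\]
Hence $|w|\le2|u|$. By \eqref{ab} we have $b\beta\le\gamma_j\alpha/2$, and so
\[
\gamma_j\alpha'\le|w|^2\le4(\gamma_j\alpha+b\beta)\le6\gamma_j\alpha .
\]

Convexity gives $\F'(\gamma)(\gamma-z)\succeq\F'(z)(\gamma-z)$. We have $\gamma_j-z_j=-\tau$ and $a/2\le\gamma_i-z_i\le b-a/2$ for $i\neq j$. Testing with $I$ and using \eqref{ab}, we obtain
\[
\tau\alpha'-\frac a2\beta'\ \ge\ \tau\alpha-\Bigl(b-\frac a2\Bigr)\beta\ \ge\ \Bigl(\tau-\frac a4\Bigr)\alpha+\frac a2\lambda_1\ \ge\ \Bigl(\tau-\frac a4\Bigr)\frac{\alpha'}6+\frac a2\lambda_1 .
\]
Therefore $\frac a2(\beta'+\lambda_1)\le(\frac{5\tau}6+\frac a{24})\alpha'\le\frac{11a}{24}\alpha'$, that is, $\alpha'-\frac{12}{11}\beta'\ge\frac{12}{11}\lambda_1$.
\end{proof}

\subsection{A stable system of equations that encodes a Boolean formula}\label{sec:system}

We turn to Theorem \ref{thm:hard}. From now on, $c$ and the constants in $O(\cdot)$ depend only on the model and on $a,b,\sigma_1,\sigma_2$. The value of $c$ may change from line to line.

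Let $\Phi$ be a 3-CNF formula, that is, a conjunction of clauses with at most three literals, in the variables $\omega_1,\ldots,\omega_N$. Let $\mathcal O\subset\{1,\ldots,N\}$ be a set of \emph{observed} variables. We call $(\Phi,\mathcal O)$ \emph{unambiguous} if no two different satisfying assignments agree on $\mathcal O$.

A \emph{bit} is a pair $s=(T,\alpha)$ with $T\subset\{1,\ldots,N\}$, $1\le|T|\le4$ and $\alpha\in\{0,1\}^T$. Let $\mathcal S$ be the set of bits. Two different bits with the same $T$ form an \emph{exclusive pair}. For an assignment $\omega$, let $\xi_{T,\alpha}=1$ if $\omega|_T=\alpha$, and $\xi_{T,\alpha}=0$ otherwise. Then $\xi_s\xi_t=0$ for all exclusive pairs. If $\omega$ satisfies $\Phi$, then moreover
\begin{align}
\xi_{\{i\},0}+\xi_{\{i\},1}&=1&&\text{for all }i,\label{e1}\\
\xi_{T,\alpha}-\xi_{T\cup\{i\},(\alpha,0)}-\xi_{T\cup\{i\},(\alpha,1)}&=0&&\text{for }|T|\le3,\ i\notin T,\label{e2}\\
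\xi_{T,\alpha}&=0&&\text{if $\alpha$ falsifies a clause with variables in $T$,}\label{e3}\\
\xi_{\{i\},1}&=\omega_i&&\text{for }i\in\mathcal O.\label{e4}
\end{align}
This is the lifting of \cite{SA}. Let $A$ be the matrix of the left-hand sides. It has at most $4|\mathcal S|$ rows. Each row has between one and three nonzero entries, and these equal $\pm1$.

\begin{lemma}\label{rigid}
Let $(\Phi,\mathcal O)$ be unambiguous. If $v\in\{0,\pm1\}^{\mathcal S}$ satisfies $Av=0$, and $v_sv_t\le0$ for all exclusive pairs, then $v=0$.
\end{lemma}

\begin{proof}
Write $v_T=(v_{T,\alpha})_\alpha$. By the rows \eqref{e2}, $v_S$ is the marginal of $v_T$ whenever $S\subset T$. By the rows \eqref{e1}, the entries of $v_T$ thus sum to zero. At most one of them is positive and at most one is negative. So either $v_T=0$, or $v_T=e_{\alpha_T}-e_{\beta_T}$ with $\alpha_T\ne\beta_T$.

Suppose that some $v_T$ is nonzero. Choose $i\in T$ with $\alpha_T(i)\ne\beta_T(i)$, so that $v_{\{i\}}\ne0$. Then $v_T\ne0$ for every $T$ that contains $i$. For $i\in S\subset T$, the identity
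\[
e_{\alpha_T|_S}-e_{\beta_T|_S}=e_{\alpha_S}-e_{\beta_S}\ne0
\]
gives $\alpha_T|_S=\alpha_S$ and $\beta_T|_S=\beta_S$. Define $\omega_l=\alpha_{\{i,l\}}(l)$ and $\omega_l'=\beta_{\{i,l\}}(l)$ for $l=1,\ldots,N$. Then $\alpha_T=\omega|_T$ and $\beta_T=\omega'|_T$ for every $T$ that contains $i$.

Let $T$ consist of $i$ and the variables of a clause. The rows \eqref{e3} show that $\omega$ and $\omega'$ satisfy this clause, so both satisfy $\Phi$. For $l\in\mathcal O$, the rows \eqref{e1} and \eqref{e4} give $v_{\{l\}}=0$ and hence $\omega_l=\omega_l'$. But $\omega_i\ne\omega_i'$, which contradicts unambiguity.
\end{proof}

To pass to real unknowns we need three smooth functions $p_1,p_2,p_3\colon\R_+^2\to\R_+$. We denote their divided differences in the second argument by
\[
p_\nu[r;x,x']=\int_0^1\partial_2p_\nu\bigl(r,x'+\tau(x-x')\bigr)\dd\tau,\qquad w_\nu:=p_\nu[a;a,b],
\]
and we require the following properties.
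\begin{itemize}
\item[(P1)] The numbers $w_1,w_2,w_3$ are positive, and $p_3$ is symmetric.
\item[(P2)] For all $r,x,x'\in[a,b]$, \ $(b-a)-|x-x'|\le c\max_{\nu=1,2}\bigl|p_\nu[r;x,x']-w_\nu\bigr|$.
\item[(P3)] $p_3(a,a)+p_3(b,b)\ne2p_3(a,b)$.
\end{itemize}
Lemma \ref{blocks} will provide such functions for each model.

We arrange the cells in a row. Each bit $s$ receives three consecutive cells, whose coefficients we call $x_s^\circ,x_s,\bar x_s$. Each exclusive pair $\{s,t\}$ receives two consecutive cells, with coefficients $x_{st},x_{ts}$. Together they form $\gamma\in\R^n_+$, where $n=O(N^4)$. Let $f\colon\R^n_+\to\R^m_+$ have the components
\begin{align}
&x_s^\circ,\qquad x_s+\bar x_s,\qquad x_{st}+\bar x_s&&\text{for all $s$ and all $t$ exclusive with $s$,}\label{f1}\\
&\textstyle\sum_{s:A_{ls}=1}x_s+\sum_{s:A_{ls}=-1}\bar x_s&&\text{for each row $l$ of $A$,}\label{f2}\\
&p_\nu(x_s^\circ,x_s)+w_\nu\bar x_s&&\text{for all $s$ and }\nu=1,2,\label{f3}\\
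&p_3(x_{st},x_{ts})+w_3\bar x_s+w_3\bar x_t&&\text{for each exclusive pair.}\label{f4}
\end{align}
If there are $P$ exclusive pairs, then $n=3|\mathcal S|+2P$ and $m\le8|\mathcal S|+3P\le3n$. A satisfying assignment $\omega$ is encoded by the vector $\gamma^\omega\in\{a,b\}^n$ with
\[
x_s^\circ=a,\qquad x_s=x_{st}=a+(b-a)\xi_s,\qquad\bar x_s=a+b-x_s .
\]

\begin{lemma}\label{system}
Assume (P1)--(P3), and let $(\Phi,\mathcal O)$ be unambiguous.
\begin{itemize}
\item[(a)] For every satisfying assignment $\omega$, the vector $f(\gamma^\omega)$ is given by explicit formulas that involve $\omega$ only through $\omega|_{\mathcal O}$.
\item[(b)] $\|\gamma-\gamma'\|_\infty\le c\,\|f(\gamma)-f(\gamma')\|_\infty$ for all $\gamma,\gamma'\in[a,b]^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The components \eqref{f1} equal $a$, $a+b$ and $a+b$. If row $l$ has $n_+$ positive and $n_-$ negative entries, then \eqref{f2} equals $an_++bn_-+(b-a)(A\xi)_l$, and $A\xi$ is given by \eqref{e1}--\eqref{e4}. Since $p_\nu(a,b)=p_\nu(a,a)+w_\nu(b-a)$, the component \eqref{f3} equals $p_\nu(a,a)+w_\nu b$ for both values of $\xi_s$. For the same reason, and by symmetry, \eqref{f4} equals $p_3(a,a)+2w_3b$ in each of the three cases with $\xi_s\xi_t=0$.

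(b) Let $\eta=\|f(\gamma)-f(\gamma')\|_\infty$. Since $\|\gamma-\gamma'\|_\infty\le b-a$, we may assume that $\eta$ is smaller than a suitable constant. Write $\Delta$ for the value of a quantity at $\gamma$ minus its value at $\gamma'$. By \eqref{f1},
\begin{equation}\label{copies}
\Delta x_s^\circ=O(\eta),\qquad\Delta\bar x_s=-\Delta x_s+O(\eta),\qquad\Delta x_{st}=\Delta x_s+O(\eta).
\end{equation}
Then \eqref{f3} gives $\Delta x_s\,(p_\nu[x_s^\circ;x_s,x_s']-w_\nu)=O(\eta)$ for $\nu=1,2$, and (P2) yields
\[
|\Delta x_s|\,\bigl((b-a)-|\Delta x_s|\bigr)=O(\eta).
\]
Hence there is $v\in\{0,\pm1\}^{\mathcal S}$ with $\Delta x_s=(b-a)v_s+O(\eta)$ for all $s$. By \eqref{f2}, the entries of the integer vector $Av$ are $O(\eta)$, so $Av=0$.

Suppose that $v_s=v_t=1$ for an exclusive pair. All coefficients lie in $[a,b]$, so $x_{st}$ and $x_{ts}$ equal $b+O(\eta)$ at $\gamma$ and $a+O(\eta)$ at $\gamma'$. The difference of \eqref{f4} is then
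\[
p_3(b,b)-p_3(a,a)-2w_3(b-a)+O(\eta)=p_3(a,a)+p_3(b,b)-2p_3(a,b)+O(\eta).
\]
Its modulus is at most $\eta$, which contradicts (P3) for small $\eta$. The case $v_s=v_t=-1$ is excluded in the same way. Lemma \ref{rigid} now gives $v=0$, and \eqref{copies} completes the proof.
\end{proof}

\section{Realization by electrodes}

We construct a plate whose measurement matrix is close to a multiple of $\diag(1/f_k(\gamma))$. Each component $f_k$ becomes a comb-shaped electrode, and its summands become the teeth of the comb.

\subsection{The cross-section of a tooth}

A \emph{term} is one of the functions $\gamma\mapsto\gamma_j$ or $\gamma\mapsto p_\nu(\gamma_j,\gamma_{j+1})$. Let $W\ge16$ be an integer, and regard $\gamma$ as the function with value $\gamma_j$ on the cell $[(j-1)W,jW)$. For a given term, let $J$ be the union of the one or two cells on which it depends, shortened by $1$ at both ends. In this subsection we place the origin at the center of $J$. This is the midpoint of the cell, or the interface between the two cells. With $\bar\sigma=(\sigma_1+2\sigma_2)/3$, let
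\[
e(\varphi)=\int_J\bigl(\bar\sigma\varphi'^2+2\gamma\varphi^2\bigr)\quad\text{(Robin)},\qquad e(\varphi)=\int_J\gamma\varphi'^2\quad\text{(Calder\'on)}.
\]
For disjoint compact sets $\K,\K^0\subset[-W/4,W/4]$, let $\cp$ be the minimum of $e(\varphi)$ over all $\varphi\in H^1(J)$ with $\varphi=1$ on $\K$ and $\varphi=0$ on $\K^0$. Let $\cp_0$ be the same minimum over $H^1_0(J)$.

\begin{lemma}\label{blocks}
For each model there are explicit elementary functions $p_1,p_2,p_3$ that satisfy (P1)--(P3) and have the following property. For every term $p$ there are sets $\K,\K^0$ and a factor $\rho\in\{1,1/W\}$ such that
\begin{equation}\label{cap}
\rho\cp=p(\gamma)+O(1/W),\qquad\rho\cp_0=p(\gamma)+O(1/W)\qquad\text{on }[a/2,2b]^n .
\end{equation}
Each set consists of at most two intervals with rational endpoints and length at least $1$. In the Robin problem, $\K^0=\emptyset$.
\end{lemma}

\begin{proof}
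\emph{Calder\'on problem.} Take $\rho=1$, $\K=[1,2]$ and $\K^0=[-\theta-1,-\theta]$ with $\theta\in\{0,1,2\}$. Then $\cp=(\int_{-\theta}^1\gamma^{-1})^{-1}$. The linear decay from $\K$ to the right end of $J$ adds $O(1/W)$ to $\cp_0$. On one cell, $\theta=0$ gives the term $\gamma_j$. On two cells, $\theta=1$ and $\theta=2$ give
\[
p_1(r,x)=p_3(r,x)=\frac{rx}{r+x},\qquad p_2(r,x)=\frac{rx}{r+2x}.
\]
Property (P1) is clear, and (P3) holds because $\frac{a+b}2\ne\frac{2ab}{a+b}$. For $\nu=1,2$,
\[
\frac1{p_\nu[r;x,x']}=1+\nu\,\frac{x+x'}r+\nu^2\,\frac{xx'}{r^2}.
\]
Let $\zeta$ denote the maximum in (P2). Then $(x+x')/r$ and $xx'/r^2$ differ by $O(\zeta)$ from their values at $(r,x,x')=(a,a,b)$. Hence $(x-x')^2/r^2=(b-a)^2/a^2+O(\zeta)$. As $r\ge a$, we obtain $(x-x')^2\ge(b-a)^2-c\zeta$, which implies (P2).

\emph{Robin problem.} To a coefficient value $x$ we associate $t=t(x)=\sqrt{2x/\bar\sigma}$, so that $e(\varphi)=\bar\sigma\int(\varphi'^2+t^2\varphi^2)$. Let $g(t)=t\tanh(Dt)$. Since $g'''(t)=-8D^3t+O(D^5)$ on $[t(a),t(b)]$, we can fix a rational $D\in(0,1]$ and $g_0>0$ with $g'''\le-g_0$ on this interval.

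The two outer components of $J\setminus\K$ have length $R\ge W/8$. Each contributes $\bar\sigma t\tanh(Rt)$ to $\cp$ and $\bar\sigma t\coth(Rt)$ to $\cp_0$, and both numbers are $\bar\sigma t+O(1/W)$. So on one cell, $\K=[-W/4,W/4]$ and $\rho=1/W$ give the term $\gamma_j$. For the other terms we take $\rho=1$. On one cell, the sets $[-1,1]$ and $[-D-1,-D]\cup[D,D+1]$ give
\[
p_1(r,x)=2\bar\sigma(t+t^2),\qquad p_2(r,x)=p_1(r,x)+2\bar\sigma g(t),
\]
which do not depend on $r$. For $p_3$ we use the second set on two cells. On an interval of length $D$, the least energy with end values $1$ and $\varphi_0$ is $\bar\sigma(\alpha(1+\varphi_0^2)-2\beta\varphi_0)$, where $\alpha(x)=t\coth(Dt)$ and $\beta(x)=t/\sinh(Dt)$. Minimizing over the value $\varphi_0$ at the interface gives
\[
p_3(x_1,x_2)=\bar\sigma\sum_{i=1}^2\bigl(t(x_i)+t(x_i)^2+\alpha(x_i)\bigr)-\bar\sigma\frac{(\beta(x_1)+\beta(x_2))^2}{\alpha(x_1)+\alpha(x_2)} .
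\]
The least energy on $[-D,D]$ is non-decreasing in the coefficients and $t+t^2$ is strictly increasing, so (P1) holds. Next,
\[
2p_3(a,b)-p_3(a,a)-p_3(b,b)=2\bar\sigma\left(\frac{\beta(a)^2}{\alpha(a)}+\frac{\beta(b)^2}{\alpha(b)}-\frac{(\beta(a)+\beta(b))^2}{\alpha(a)+\alpha(b)}\right).
\]
This is positive by the Cauchy--Schwarz inequality, because $\beta/\alpha=1/\cosh(Dt)$ takes different values at $a$ and $b$. This proves (P3).

For (P2), write $\{t(x),t(x')\}=\{\mu-\theta,\mu+\theta\}$ with $\theta\ge0$. Let $\mu_0,\theta_0$ be the corresponding numbers for $\{a,b\}$, so that $\theta\le\theta_0$. Then
\[
p_1[r;x,x']=4+\frac2\mu,\qquad(p_2-p_1)[r;x,x']=\frac{2\Psi(\mu,\theta)}\mu,\qquad\Psi(\mu,\theta):=\frac12\int_{-1}^1g'(\mu+\tau\theta)\dd\tau .
\]
With $\zeta$ as before, it follows that $\mu=\mu_0+O(\zeta)$ and $\Psi(\mu_0,\theta)=\Psi(\mu_0,\theta_0)+O(\zeta)$. On $[0,\theta_0]$ we have
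\[
\partial_\theta\Psi(\mu_0,\theta)=\frac12\int_0^1\tau\bigl(g''(\mu_0+\tau\theta)-g''(\mu_0-\tau\theta)\bigr)\dd\tau\le-\frac{g_0\theta}3 .
\]
Hence $\theta_0^2-\theta^2=O(\zeta)$, and $|x-x'|=2\bar\sigma\mu\theta=b-a+O(\zeta)$.
\end{proof}

\subsection{Approximation of the forward operator}

We call $f\colon\R^n_+\to\R^m_+$ \emph{admissible} if each component is a weighted sum of at most three terms that involve disjoint sets of cells. Each weight has to be one of $w_1,w_2,w_3$ or a rational number in $(0,1]$, and at least one weight in each component has to equal $1$. The system \eqref{f1}--\eqref{f4} is admissible.

\begin{lemma}\label{plate}
There is a constant $W_0$ with the following property. For every admissible $f$ and every integer $W\ge W_0$ there is a plate configuration with $n$ cells and $m$ ungrounded electrodes such that
\[
\mathcal R(\gamma):=nW^{-4}\F(\gamma)-\diag\bigl(1/f_k(\gamma)\bigr)_{k=1}^m
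\]
satisfies, for all $\gamma\in[a,b]^n$ and $d\in\R^n$,
\begin{equation}\label{approx}
\|\mathcal R(\gamma)\|_2\le cW^{-1},\qquad\|\mathcal R'(\gamma)d\|_2\le cW^{-1/2}\|d\|_\infty .
\end{equation}
The configuration can be computed in time polynomial in $\log W$ and the length of the description of $f$.
\end{lemma}

\begin{proof}
\emph{Step 1: the geometry.} Put $h=W^{-6}$ and $L=nW^2$. We describe the physical point $(\sqrt h\,y_1,\sqrt h\,y_2,hy_3)$ by its coordinates $y$, and write $y'=(y_1,y_2)$. Number all terms of all components by an index $i$, and write $i\in f_k$ if term $i$ belongs to $f_k$. Let $J_i,\K_i,\K_i^0,\rho_i,\cp^i,\cp_0^i$ be as in Lemma \ref{blocks}, with the sets moved back to their cells. If term $i$ has the weight $w$, choose an integer $\ell_i\ge0$ with $|\ell_i-L\rho_iw|\le1$. Both capacities are at most $cW$, so \eqref{cap} gives
\begin{equation}\label{sumcap}
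\frac1L\sum_{i\in f_k}\ell_i\cp^i=f_k(\gamma)+O(1/W),\qquad\frac1L\sum_{i\in f_k}\ell_i\cp_0^i=f_k(\gamma)+O(1/W).
\end{equation}
Here and in the next two steps, $\gamma\in[a/2,2b]^n$.

With $H=6+\max_i\ell_i$, let
\[
\Omega=(0,nW)\times(0,mH)\times(0,1),\qquad\Omega_1=(\tfrac12,nW-\tfrac12)\times(\tfrac12,mH-\tfrac12)\times(\tfrac13,\tfrac23).
\]
The $j$-th cell is the part of $\Gamma$, respectively $\Omega$, with $(j-1)W\le y_1<jW$. Divide the top face $y_3=1$ into the $m$ bands $(k-1)H\le y_2\le kH$, and measure $y_2$ within each band from its lower edge. The $k$-th band carries the electrode
\[
\E_k=S\cup\bigcup_{i\in f_k}\bigl(\K_i\times[2,4+\ell_i]\bigr),\qquad S=[2,nW-2]\times[2,3].
\]
In the Calder\'on problem, the part of $\E_0$ in this band is
\[
\bigl([0,1]\times[0,H]\bigr)\cup\bigl([0,nW]\times[H-1,H]\bigr)\cup\bigcup_{i\in f_k}\bigl(\K_i^0\times[4,H]\bigr).
\]
The intervals $J_i$ with $i\in f_k$ are disjoint, so the electrodes are disjoint connected polygons. They are computable in the stated time, because the $w_\nu$ are values of elementary functions at rational points. In the coordinates $y$,
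\begin{equation}\label{scaled}
h^{-1}\B_\gamma(u,u)=\int_\Omega\sigma\bigl(|\nabla'u|^2+h^{-1}|\partial_3u|^2\bigr)\dd y+\sum_{l=1}^2\int\gamma\,u(y',\tfrac l3)^2\dd y'+Z(u).
\end{equation}
In the Robin problem, the sum comes from the two horizontal faces of $\Omega_1$, and $Z(u)\ge0$ comes from its vertical faces. In the Calder\'on problem, $\sigma=\gamma(y_1)$ and the last two contributions are absent.

\emph{Step 2: an upper bound for $\F^{-1}$.} Let $\varphi_i$ be the minimizer for $\cp_0^i$, extended by zero. It takes values in $[0,1]$. On the $k$-th band define
\[
\chi_i(y_2)=\bigl(1-\dist(y_2,[2,4+\ell_i])\bigr)_+,\qquad u_k=\max\Bigl\{\bigl(1-\dist(y',S)\bigr)_+,\ \max_{i\in f_k}\varphi_i(y_1)\chi_i(y_2)\Bigr\}.
\]
This function does not depend on $y_3$ and is supported over $[1,nW-1]\times[1,H-1]$. We extend it by zero to the other bands. It equals $1$ on $\E_k$, and it vanishes on all other electrodes and on the vertical faces of $\Omega_1$.

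The energy \eqref{scaled} of a maximum is at most the sum of the energies. The first function in the maximum has energy at most $cnW$, and $\varphi_i\chi_i$ has energy at most $(\ell_i+4)\cp_0^i+cW$. The $u_k$ have disjoint supports. Inserting $\sum_kU_ku_k$ into \eqref{dirichlet} and using \eqref{sumcap}, we find
\begin{equation}\label{upper}
(hL)^{-1}\F(\gamma)^{-1}\preceq\diag(f_k(\gamma))+cW^{-1}\Id .
\end{equation}

\emph{Step 3: a lower bound for $\F^{-1}$.} Consider one term and omit its index. Let $u=u(y_1,y_3)\in H^1(J\times(0,1))$ equal $1$ on $\K\times\{1\}$ and $0$ on $\K^0\times\{1\}$. Set
\[
E=\int_{J\times(0,1)}\sigma\bigl(|\partial_1u|^2+h^{-1}|\partial_3u|^2\bigr)+\sum_{l=1}^2\int_J\gamma\,u(\cdot,\tfrac l3)^2,
\]
again without the sum in the Calder\'on problem. We claim that
\begin{equation}\label{slice}
E\ge(1-c/W)\cp .
\end{equation}
We may assume that $E\le\cp\le cW$. Let $\bar u(y_1)$ be the mean of $u(y_1,\cdot)$ with weight $\sigma$. For every $y_3\in[0,1]$,
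\[
\|u(\cdot,y_3)-\bar u\|_{L^2(J)}^2\le\int_{J\times(0,1)}|\partial_3u|^2\le chE .
\]
Together with Jensen's inequality for the derivative term, this gives $e(\bar u)\le(1+c\sqrt h)E$. On a component of $\K$ let $\psi=\bar u-1$, and on a component of $\K^0$ let $\psi=\bar u$. There $\|\psi\|_{L^2}^2\le chE$ and $\|\psi'\|_{L^2}^2\le cE$. The component has length at least $1$, so
\[
\sup\psi^2\le\|\psi\|_{L^2}^2+2\|\psi\|_{L^2}\|\psi'\|_{L^2}\le c\sqrt h\,E\le cW^{-2}.
\]
Thus $|\psi|\le\eta:=c/W$ on all components, and $\eta<1/4$ if $W_0$ is large. Let $\varphi$ be the truncation of $(\bar u-\eta)/(1-2\eta)$ to $[0,1]$. Then $\varphi=1$ on $\K$, $\varphi=0$ on $\K^0$, and $\cp\le e(\varphi)\le(1-2\eta)^{-2}e(\bar u)$. This proves \eqref{slice}.

Now let $u$ be any competitor in \eqref{dirichlet}. The boxes $J_i\times(4,4+\ell_i)\times(0,1)$, each taken in its own band, are pairwise disjoint. We restrict \eqref{scaled} to these boxes and drop $\partial_2u$ and $Z(u)$. For $i\in f_k$, almost every slice $y_2=\text{const}$ has energy at least $(1-c/W)U_k^2\cp^i$, by \eqref{slice} and homogeneity. Hence
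\[
h^{-1}\B_\gamma(u,u)\ge(1-c/W)\sum_{k=1}^mU_k^2\sum_{i\in f_k}\ell_i\cp^i .
\]
By \eqref{sumcap},
\begin{equation}\label{lower}
(hL)^{-1}\F(\gamma)^{-1}\succeq\diag(f_k(\gamma))-cW^{-1}\Id .
\end{equation}

\emph{Step 4: the estimates \eqref{approx}.} We have $hL=nW^{-4}$, and $1/c\le f_k\le c$ on $[a/2,2b]^n$. Inverting \eqref{upper} and \eqref{lower} gives $\|\mathcal R(\gamma)\|_2\le c/W$ on this larger box. There we also have $\|\mathcal R''(\gamma)(d,d)\|_2\le c\|d\|_\infty^2$. This follows from Lemma \ref{basic} for the first part of $\mathcal R$, and for the second part from the fact that each $f_k$ has at most three terms. For $\gamma\in[a,b]^n$, $\|d\|_\infty=1$ and $\tau=W^{-1/2}\le a/2$, Taylor's formula yields
\[
\|\mathcal R'(\gamma)d\|_2\le\tau^{-1}\|\mathcal R(\gamma+\tau d)-\mathcal R(\gamma)\|_2+c\tau\le cW^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Hardness below the threshold}

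\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $(\Phi,\mathcal O)$ be unambiguous and let $f$ be the system \eqref{f1}--\eqref{f4}. We apply Lemma \ref{plate} with an integer $W$ such that
\[
W\ge W_1\max\{(1-C)^{-2},\ \varepsilon^{-1}\},
\]
where $W_1$ is a large constant. For fixed $\varepsilon$ we take $W$ fixed. Since $n$ does not depend on $W$, we can also treat $\varepsilon=2^{-n^k}$, with $\log W$ polynomial in $n$. In both cases the configuration is computed from $(\Phi,\mathcal O)$ in polynomial time, and $m\le3n$. By \eqref{approx},
\begin{equation}\label{size}
1/c\le nW^{-4}M\le c .
\end{equation}

\emph{Stability.} Lemma \ref{system}(b), the bounds on $f_k$ and \eqref{approx} give
\[
nW^{-4}\|\F(\gamma)-\F(\gamma')\|_2\ge\bigl(c^{-1}-cW^{-1/2}\bigr)\|\gamma-\gamma'\|_\infty\qquad\text{on }[a,b]^n .
\]

\emph{Localization.} For every cell $j$, one of the components \eqref{f1} has the form $\gamma_j$ or $\gamma_j+\gamma_i$. The corresponding diagonal entry shows that
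\[
nW^{-4}\lambda_{\max}\bigl(\F'(\gamma)(Ce_j'-e_j)\bigr)\ge\frac{1-C}{4b^2}-cW^{-1/2}\ge\frac{1-C}{8b^2}.
\]
By \eqref{size}, the configuration is therefore $\kappa_0$-stable and satisfies \eqref{loc} with margin $(1-C)M/\kappa_0$, where $\kappa_0$ depends only on the fixed data.

\emph{Solver and data.} Let $\delta=c_1W^3/n$ with a sufficiently large fixed integer $c_1$. By \eqref{size}, $\delta\le\varepsilon M$ once $W_1$ is large. Compute the numbers $1/f_k(\gamma)$ to the accuracy $1/W$, multiply them by $W^4/n$, and form the diagonal matrix. By \eqref{approx} this is a $\delta$-solver, and it runs in polynomial time. Let $\omega$ satisfy $\Phi$. By Lemma \ref{system}(a), the same procedure yields a matrix $Y^\delta$ with $\|Y^\delta-\F(\gamma^\omega)\|_2\le\delta$ from $\omega|_{\mathcal O}$ alone.

Since $\gamma^\omega\in\{a,b\}^n$, any vector with \eqref{task} gives $\gamma^\omega$, and hence $\omega$, by rounding. A reconstruction algorithm thus computes $\omega$ from $\Phi$, $\mathcal O$ and $\omega|_{\mathcal O}$ with polynomial overhead.

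(a) If $\Phi$ has exactly one satisfying assignment, then $(\Phi,\emptyset)$ is unambiguous. We obtain a randomized polynomial-time algorithm that finds the satisfying assignment of every such formula. By the theorem of Valiant and Vazirani \cite{VV}, the existence of such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. The restriction to 3-CNF is harmless, since introducing one variable per gate converts any formula or circuit to this form and preserves the number of satisfying assignments.

(b) Primality can be decided in polynomial time \cite{AKS}. For each $\ell$ we can therefore construct, in time polynomial in $\ell$, a circuit that accepts three $\ell$-bit integers $\pi_1,\pi_2,\Pi$ exactly if $\pi_1\le\pi_2$ are primes and $\Pi=\pi_1\pi_2$. Convert it to a 3-CNF formula $\Phi_\ell$ as above, and let $\mathcal O_\ell$ consist of the digits of $\Pi$. By unique factorization, $(\Phi_\ell,\mathcal O_\ell)$ is unambiguous. Its configuration does not depend on $\Pi$, which enters only through $Y^\delta$. An algorithm as in (b) thus factors every $\ell$-bit product of two primes in polynomial time, given a string of polynomial length that depends only on $\ell$. Such an algorithm is simulated by circuits of polynomial size \cite[Chapter 6]{AB}.
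\end{proof}

\subsection{The range between the two criteria}

\begin{exmp}
Apply Lemma \ref{plate} to $f_j(\gamma)=\gamma_j$, $j=1,\ldots,n$. For any given $C$ and large $W$, the estimates \eqref{approx} show that the configuration is $\kappa$-stable and satisfies \eqref{loc} with margin $M/\kappa$, where $\kappa$ does not depend on $n$. So for large $\kappa$, both classes in Corollary \ref{cor} contain plates of arbitrarily high resolution with $O(n)$ electrodes.
\end{exmp}

\begin{exmp}\label{ex:sdp}
The constant $n-1$ is sharp for the convex problem \eqref{sdp}. Let $1\le C<n-1$, choose rational numbers with $\frac1{n-1}<\theta'<\theta<\frac1C$, and apply Lemma \ref{plate} to
\[
f_1(\gamma)=\gamma_1,\qquad f_j(\gamma)=\gamma_j+\theta\gamma_1\quad(j=2,\ldots,n).
\]
For large $W$, condition \eqref{loc} holds with constant $C$ and a positive margin, because $C\theta<1$. The vector $d=(1,-\theta',\ldots,-\theta')$ has a negative sum, and all components of $f'(\gamma)d$ are positive. By \eqref{approx}, $\F'(\hat\gamma)d$ is negative definite for large $W$. For every $\hat\gamma\in(a,b)^n$ and small $\tau>0$, the point $\hat\gamma+\tau d$ is thus feasible in \eqref{sdp} and has a smaller cost than $\hat\gamma$. The iteration \eqref{iter}, run with a constant slightly larger than $C$, still converges to $\hat\gamma$ for exact data.
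\end{exmp}

\section{Conclusion}

The localization constant $C$ separates three regimes. For $C\ge n-1$ the inverse problem is equivalent to the convex problem \eqref{sdp}, as was known. For $1\le C<n-1$ this equivalence can fail, but bisection still converges globally. In particular, every electrode configuration that passes the uniqueness test of \cite{BH} admits global reconstruction at the rate $23/24$ per $n$ forward evaluations. For $C<1$, reconstruction from noisy data is intractable in the worst case unless $\mathrm{NP}=\mathrm{RP}$, even for uniquely solvable problems with a fixed stability constant.

The lower bound uses thin three-dimensional plates with specially shaped electrodes, and these depend on the noise level. It makes no assertion about data of unlimited precision or about a particular standard electrode array. It remains open whether the same obstruction occurs in a fixed domain with uniformly placed electrodes, when their number is large enough for uniqueness but too small for localization.

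\end{document}
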